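# Optimal Estimation of the Rank of a Mixed-Membership Network below the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-singular block and mixed-membership models, the number of communities $K$ is the rank of the Bernoulli probability matrix. The accepted measure of difficulty is $\mathrm{SNR}=|\lambda_K|/\sqrt{\lambda_1}$, and in the worst case $K$ cannot be estimated once $\mathrm{SNR}\to0$. We ask what is possible at a given network. We propose Stepwise Krylov Compression (StKC), a polynomial-time estimator that is a finite-sample confidence lower bound for the rank of every network with independent edges.

We study its power for fixed $K$, bounded iid latent positions, edge probabilities comparable to products of degree parameters, and diverging average degree. Suppose the latent law is fixed and the spectrum splits into a strong and a weak part, with fixed invariant subspaces. Then a consistent confidence lower bound exists if and only if $\mathrm{SNR}^*\to\infty$, where $\mathrm{SNR}^*$ is given by an explicit matrix fixed-point equation. StKC attains this boundary without knowing the model.

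The boundary can be as low as $\mathrm{SNR}\asymp n^{-1/2}$. This is the exact threshold for Dirichlet memberships independent of the degree parameters, whenever the community matrix has a positive limit with distinct rows. The intermediate thresholds $n^{-1/6},n^{-1/10},n^{-1/14},\ldots$ all occur with $K=3$.

## 1 Introduction

Consider an undirected network on $n$ nodes, with no self-edges and adjacency matrix $A$. The entries above the diagonal are independent, and $\mathbb P(A_{ij}=1)=\Omega_{ij}$ for a symmetric matrix $\Omega\in[0,1]^{n\times n}$. In the degree-corrected mixed-membership (DCMM) model [10],
$$\Omega_{ij}=\rho\,\theta_i\theta_j\,\pi_i'P\pi_j .\tag{1.1}$$
Here $\rho$ controls the sparsity, $\theta_i\in(0,1]$ is a degree parameter, $\pi_i$ is a probability vector in $\mathbb R^K$, and $P$ is a symmetric $K\times K$ matrix. The degree-corrected block model (DCBM) is the case where each $\pi_i$ is a basis vector. If $P$ is non-singular and the $\pi_i$ span $\mathbb R^K$, then $K=\mathrm{rank}(\Omega)$. Throughout, $K$ means this rank.

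Let $\lambda_1,\ldots,\lambda_K$ be the nonzero eigenvalues of $\Omega$, ordered by magnitude. Jin, Ke, Luo and Wang [11] identified $|\lambda_K|/\sqrt{\lambda_1}$ as the signal-to-noise ratio for estimating $K$. For regular DCBMs with moderate degree heterogeneity, their stepwise goodness-of-fit method is consistent when this ratio exceeds $C\sqrt{\log n}$. They also showed that no method is uniformly consistent over a class where the ratio may tend to zero. They left mixed memberships open.

Their lower bound uses a very symmetric network. In general, distinct eigenvectors are orthogonal, but their entries need not be *independent*. A nonlinear function of the strong eigenvectors can therefore be correlated with an eigenvector whose eigenvalue is buried in the noise. Our goal is to determine how much this helps.

We use a latent-position model [19]:
$$\Omega_{ij}=\rho\,x_i'\Lambda x_j,\qquad x_1,\ldots,x_n\overset{iid}{\sim}F,\qquad \mathbb E[xx']=I_K,\tag{1.2}$$
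where $\Lambda$ is symmetric and non-singular. A DCMM with iid $(\theta_i,\pi_i)$ has this form, with $G=\mathbb E[\theta^2\pi\pi']$, $x=G^{-1/2}\theta\pi$ and $\Lambda=G^{1/2}PG^{1/2}$. Write
$$d=n\rho,\qquad \mathrm{SNR}=\sqrt d\,\sigma_{\min}(\Lambda),$$
where $\sigma_{\min}$ is the smallest singular value. Under our conditions, $d$ has the order of the average degree, and SNR has the order of $|\lambda_K|/\sqrt{\lambda_1}$.

Along one sequence of models, a constant estimator is consistent. A meaningful question must therefore ask for protection against overestimation.

**Definition 1.1.** An estimator $\widehat K$ is *honest at level $\alpha$* if $\mathbb P(\widehat K>\mathrm{rank}(\Omega))\le\alpha$ for every symmetric $\Omega\in[0,1]^{n\times n}$. Along a sequence of models, $K$ is *certifiable* if there are estimators, honest at levels $\alpha_n\to0$, with $\mathbb P(\widehat K=K)\to1$.

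We look for an estimator with three properties.

- (R1) It is honest, with no conditions on $\Omega$.
- (R2) It allows mixed memberships with an unknown law, and any diverging average degree.
- (R3) It finds $K$ whenever $K$ is certifiable.

We obtain (R3) in two settings, both under the regularity condition (3.1) below. In the first, $F$ is fixed and $\Lambda=\mathrm{diag}(\Lambda_1,\Lambda_2)$. The eigenvalues of $\sqrt d\Lambda_1$ diverge in magnitude, while $S=\sqrt d\Lambda_2$ has small norm. Split $x=(u,v)$ accordingly, and let $\tilde v$ be a conditionally independent copy of $v$ given $u$. Let $Q$ be the solution of
$$Q=\mathbb E\big[v\tilde v'\exp(v'SQS\tilde v)\big]\tag{1.3}$$
obtained by iterating from $Q=0$, and define
$$\mathrm{SNR}^*=\sigma_{\min}\big(M^{1/2}SM^{1/2}\big),\qquad M=I+\sqrt n\,Q.\tag{1.4}$$
Our main result is that in this setting, **$K$ is certifiable if and only if $\mathrm{SNR}^*\to\infty$.**

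In the second setting, $(F,\Lambda)$ may vary freely but converges to a limit that satisfies the non-degeneracy condition (3.4). There, $K$ is certifiable if and only if $\sqrt n\cdot\mathrm{SNR}\to\infty$.

**Example 1.** Take a DCBM with uniform labels independent of $\theta$, and $P=(1-b_n)I_K+b_n\mathbf 1\mathbf 1'$ with $\sqrt d(1-b_n)$ small. Then $\mathbb E[v\mid u]=0$, so $Q=0$ and $\mathrm{SNR}^*=\mathrm{SNR}$. This agrees with [11].

**Example 2.** Take a DCMM with $K\ge3$ and Dirichlet memberships independent of $\theta$. Let $P=(1-b_n)P_\infty+b_nI_K$ with $b_n\downarrow0$, where $P_\infty(k,l)=\cos(\varphi_k-\varphi_l)$ for distinct angles in $[0,\pi/3]$. Then $P_\infty$ has rank two and $\mathrm{SNR}\asymp\sqrt d\,b_n$. The last $K-2$ eigenvalues rise above the noise when $b_n\gg d^{-1/2}$, but $K$ is certifiable exactly when $b_n\gg(nd)^{-1/2}$.

**Example 3.** Fix $j\ge1$ and let $K=3$. Let $\theta\sim\mathrm{Unif}[1/2,1]$ and $\xi\sim\mathrm{Unif}[-1,1]$ be independent. Let $g(\theta)$ be a nonzero polynomial orthogonal to $1$ and $\theta$, and let $L_j$ be the Legendre polynomial of degree $j$. Take
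$$u\propto\theta,\qquad v_1\propto g(\theta)+\xi,\qquad v_2\propto g(\theta)L_j(\xi),$$
with $\Lambda_1=1$ and $S=\mathrm{diag}(s_1,s_2)$. Then
$$\mathrm{SNR}^*\asymp\min\big\{\sqrt n|s_1|,\ |s_2|(1+\sqrt n\,s_1^{2j})\big\}.\tag{1.5}$$
Here the third eigenvector is found through the second, which is itself below the noise. If $s_1=s_2$, the threshold is $\mathrm{SNR}\gg n^{-1/(4j+2)}$.

### 1.1 Related work and our contributions

Methods for the rank of a mixed-membership network include residual subsampling [9], cycle-count goodness-of-fit [12] and eigengap ratios [20]. For block models, there are also methods based on the non-backtracking and Bethe Hessian matrices [14]. To our knowledge, the guarantees for all of these need SNR to be at least of constant order.

Two cases of inference below that level are familiar. If memberships are pure and exactly recoverable, block averages estimate $P$ at the parametric rate. Also, degree statistics can reject an Erdős–Rényi null at very small SNR [4, 6]. Neither argument applies to our problem. Mixed memberships cannot be recovered exactly, and our null contains every network of smaller rank.

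Several ideas we use come from elsewhere.

- One-sided inference on model complexity goes back to Donoho [8]. Kasahara and Shimotsu [13] bound the order of a mixture by the rank of a compressed matrix.
- Products of edge counts into disjoint node sets are used in [3].
- Equation (1.3) resembles the state evolution equations of low-rank estimation [16], where a prior with nonzero mean is known to remove the spectral threshold for weak recovery.
- The use of easy features to reach harder ones is known in learning theory as a staircase [2]. It is studied for dependent latent variables in [5, 17].
- Our lower bound uses the comparison with erasure channels of Polyanskiy and Wu [18]; see also [1].

Our contribution is a necessary and sufficient condition for certifying the rank in the two settings above, with no logarithmic gap, together with one estimator that attains it. The result is compatible with the minimax bound of [11]. It shows that this bound can be pessimistic by a factor of $\sqrt n$ in standard models.

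### 1.2 Content

Section 2 describes StKC, and Section 3 states the main results. Section 4 presents the finiteness property that connects the upper and lower bounds. Section 5 discusses limitations. All proofs are in the supplement.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\sigma_k$ for the $k$th singular value and $\preceq$ for the semidefinite order.

## 2 The Stepwise Krylov Compression (StKC) algorithm

The noise in $A$ has spectral norm at least of order $\sqrt{n\rho}$. If we compress a block of $A$ onto subspaces of bounded dimension, chosen independently of that block, the noise drops to order $\sqrt\rho$. We therefore need subspaces that overlap with every eigenvector. We build them by alternating multiplication by $A$ with entrywise products.

Fix a depth $J\ge1$ and a level $\alpha$. Independently of $A$, take disjoint node sets $\mathcal B_{-1},\mathcal B_0,\ldots,\mathcal B_{J+1}$ of size $N=\lfloor n/(J+3)\rfloor$. Let $A_{ts}$ be the block of $A$ with rows in $\mathcal B_t$ and columns in $\mathcal B_s$.

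- *(a). Spectral start.* Let $\hat d=\mathbf 1'A_{0,-1}\mathbf 1/N$. Set to zero the rows and columns of $A_{0,-1}$ whose sums exceed $J\hat d$. Let $\mathcal F_0$ be the span of the first $J$ left singular vectors of the result.

- *(b). Enrichment.* For $t=1,\ldots,J+1$, let $\mathcal F_t\subset\mathbb R^{\mathcal B_t}$ be the span of the entrywise products
$$\phi_0\circ\phi_1\circ\cdots\circ\phi_{\min(t,J)-1},\qquad \phi_s\in\{\mathbf 1\}\cup A_{ts}\mathcal F_s .$$

- *(c). Compression.* Take matrices whose columns are orthonormal bases of $\mathcal F_J$ and $\mathcal F_{J+1}$. Set to zero each row whose squared norm exceeds $N^{-1/2}$, and call the results $U_1$ and $U_2$. Let $h_i$ be the squared norm of the resulting row of node $i$. Put
$$Y=U_1'A_{J,J+1}U_2,\qquad \widehat V=\sum_{i\in\mathcal B_J,\,j\in\mathcal B_{J+1}}A_{ij}h_ih_j,\qquad \hat\tau^2=\frac{4\widehat V}{\alpha}+\frac{16}{N\alpha^2}.$$

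- *(d). Termination.* For $m=0,1,\ldots$, stop when $\sigma_{m+1}(Y)\le\hat\tau$, and output $\widehat K(J,\alpha)=m$.

For $n\ge16$, the StKC estimate is
$$\widehat K_\alpha=\max_{1\le J\le\lceil\frac12\log\log n\rceil}\widehat K(J,2^{-J}\alpha).$$
Its only inputs are $A$ and $\alpha$. The space $\mathcal F_t$ has at most $\prod_{s<t}(1+\dim\mathcal F_s)\le(J+2)^{2^t}=n^{o(1)}$ generators, so the running time is polynomial.

## 3 The consistency and optimality of StKC

Consider model (1.2) with $K$ fixed, and allow $(F,\Lambda,\rho)$ to depend on $n$. We assume that for a constant $C_0\ge1$ and all $x,y$ in the support of $F$,
$$|x|\le C_0,\quad \|\Lambda\|\le C_0,\quad \frac{|x||y|}{C_0}\le x'\Lambda y\le\frac1{2\rho},\quad F(\{0\})=0,\quad d\to\infty.\tag{3.1}$$
For a DCMM, this holds if the law of $(\theta,\pi)$ is fixed, $G$ is non-singular, the entries of $P$ lie between two positive constants, $\rho\max P_{kl}\le1/2$, and $d\to\infty$. Degree parameters may be arbitrarily close to zero.

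**Setting I (fixed eigenspaces).** The law $F$ does not depend on $n$. For a fixed $1\le r<K$, with $\Lambda_1\in\mathbb R^{r\times r}$,
$$\Lambda=\mathrm{diag}(\Lambda_1,\Lambda_2),\qquad S=\sqrt d\,\Lambda_2,\qquad \|S\|\le\epsilon,\tag{3.2}$$
$$\sqrt d\,\sigma_{\min}(\Lambda_1)\to\infty.\tag{3.3}$$
Here $\epsilon>0$ is a constant depending only on $(F,C_0)$, specified in Section C. The two symmetric blocks are otherwise arbitrary, so their eigenvalues may lie on many different scales.

**Setting II (non-degenerate limit).** We have $F\to F_\infty$ weakly and $\Lambda\to\Lambda_\infty$, where $\Lambda_\infty$ may be singular. Under $F_\infty$,
$$\mathbb E[w'x\mid\Lambda_\infty x]=0\ \text{ a.s.}\quad\Longrightarrow\quad w=0.\tag{3.4}$$

### 3.1 A confidence lower bound for $K$

**Theorem 3.1.** *For every $n\ge16$, every $\alpha\in(0,1)$ and every symmetric $\Omega\in[0,1]^{n\times n}$, we have $\mathbb P(\widehat K_\alpha\le\mathrm{rank}(\Omega))\ge1-\alpha$.*

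This theorem needs neither (1.2) nor (3.1). By comparison, the confidence bound in [11, Theorem 3.1] is asymptotic and assumes enough signal for exact recovery.

### 3.2 The under-fitting case and consistency

**Theorem 3.2.** *Assume (1.2) and (3.1), and fix $\alpha\in(0,1)$. Then $\mathbb P(\widehat K_\alpha\ge K)\to1$ in each of the following cases:*

*(a) Setting I holds and $\mathrm{SNR}^*\to\infty$;*

*(b) Setting II holds and $\sqrt n\cdot\mathrm{SNR}\to\infty$;*

*(c) $\mathrm{SNR}\to\infty$.*

Together with Theorem 3.1, this gives $\mathbb P(\widehat K_\alpha\ne K)\le\alpha+o(1)$. If $\alpha$ tends to zero slowly enough, StKC is consistent.

### 3.3 Information lower bound and phase transition

Let $\mathbb P_\Lambda$ be the law of $A$ under (1.2), for the given $F$ and $\rho$.

**Theorem 3.3.** *Assume (3.1). In each case below, for all large $n$ there is a symmetric $\Lambda^0$ of rank less than $K$ that gives valid edge probabilities and satisfies the stated bound.*

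*(a) If $F$ is fixed and (3.2) holds, then*
$$\mathrm{KL}(\mathbb P_{\Lambda^0}\|\mathbb P_\Lambda)\le C\big[(\mathrm{SNR}^*)^2+(\mathrm{SNR}^*)^4\big],$$
*where $C$ depends only on $(F,C_0)$.*

*(b) If $\mathrm{SNR}=O(1)$, then $\mathrm{KL}(\mathbb P_{\Lambda^0}\|\mathbb P_\Lambda)\le Cn\cdot\mathrm{SNR}^2$, where $C$ depends only on $C_0$.*

**Theorem 3.4 (Phase transition).** *Assume (1.2) and (3.1). Let $\gamma_n=\mathrm{SNR}^*$ in Setting I, and $\gamma_n=\sqrt n\cdot\mathrm{SNR}$ in Setting II. In either setting, $K$ is certifiable if and only if $\gamma_n\to\infty$. More precisely:*

- *Possibility. If $\gamma_n\to\infty$, then StKC certifies $K$.*
- *Impossibility. If $\gamma_n\not\to\infty$, then no estimator honest at a fixed level $\alpha<1$ is consistent. If $\gamma_n\to0$, then every such estimator has $\mathbb P(\widehat K=K)\le\alpha+o(1)$.*

Our first corollary checks (3.4) for standard models. Its second case is stated through a limiting version of the ideal polytope of [11].

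**Corollary 3.1.** *Consider a DCMM satisfying (3.1), with a fixed law of $(\theta,\pi)$. Suppose $P\to P_\infty$, where $P_\infty$ has positive entries. Assume one of the following.*

*(i) The rows of $P_\infty$ are distinct. Also, $\pi$ is independent of $\theta$, and is either Dirichlet or supported on the basis vectors.*

*(ii) The rows of $P_\infty$, rescaled to sum to one, are $K$ distinct vertices of their convex hull. Also, the support of $\pi$ contains every basis vector.*

*Then $K$ is certifiable if and only if $\mathrm{SNR}\gg n^{-1/2}$.*

When the weak eigenvalues share one scale, the possible thresholds form a discrete set.

**Corollary 3.2.** *Under (3.1) and Setting I, let $S=s_nS_0$, where $S_0$ is fixed and $0<s_n\to0$. Depending only on $(F,S_0)$, either $K$ is never certifiable, or there is an integer $\ell\ge1$ such that $K$ is certifiable if and only if $\mathrm{SNR}\gg n^{-1/(2\ell)}$.*

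Setting I excludes eigenvalues close to the spectral threshold. We can allow them by asking how many nodes are needed. Let $F$ be fixed and $\Lambda=\mathrm{diag}(\mu_1,\ldots,\mu_K)$, with $|\mu_1|\ge\cdots\ge|\mu_K|>0$. For an integer $\nu$, put
$$r(\nu)=\#\{k:\sqrt{\nu\rho}\,|\mu_k|>\epsilon\}.$$
Define $\mathrm{SNR}^*(\nu)$ by (1.3)–(1.4), with $r=r(\nu)$ and with $\nu$ in place of $n$. Set it to $\infty$ if $r(\nu)=K$. Let $n^*$ be the least $\nu$ with $r(\nu)\ge1$ and $\mathrm{SNR}^*(\nu)\ge2$.

**Corollary 3.3.** *Assume (3.1), with $F$ fixed and $\Lambda$ diagonal as above. Then $K$ is certifiable if $n/n^*\to\infty$. It is not certifiable if $n<n^*$ infinitely often.*

## 4 The finiteness property of tree vectors

In this section $F$ is fixed, and $x=(u,v)$ with $v\in\mathbb R^q$, $q=K-r$.

### 4.1 Tree vectors

Let $\mathcal T_k\subset(\mathbb R^q)^{\otimes k}$ be the span of the tensors $\mathbb E[f(u)v^{\otimes k}]$, where $f$ ranges over monomials, including $1$. Since $u$ is bounded, polynomials are dense in $L^2(u)$. Pairing with a basis of $\mathcal T_k^\perp$ therefore gives
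$$\mathbb E[v^{\otimes k}\mid u]\in\mathcal T_k\quad\text{a.s.}\tag{4.1}$$

**Definition 4.1.** A *decorated tree* $T$ is a finite rooted tree in which each vertex with $k$ children carries a tensor from $\mathcal T_{k+1}$. Suppose the root carries $\zeta$ and has subtrees $T_1,\ldots,T_k$. For a symmetric matrix $S$, define
$$b_T(S)=\zeta[\,\cdot\,,Sb_{T_1}(S),\ldots,Sb_{T_k}(S)]\in\mathbb R^q .$$
Let $e(T)$ be the number of edges, and let $\|T\|$ be the product of the entrywise $\ell^1$ norms of the tensors. We call $T$ a *monomial tree* if each of its tensors has the form $\mathbb E[f(u)v^{\otimes(k+1)}]$ for a monomial $f$.

The vector $b_T(S)$ is a homogeneous polynomial in $S$ of degree $e(T)$. For a monomial tree,
$$b_T(S)=\mathbb E\Big[v\,f(u)\prod_{l=1}^k v'Sb_{T_l}(S)\Big].\tag{4.2}$$
This will be the overlap of the weak eigenvectors with one of the features that StKC builds.

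### 4.2 The challenge and our approach

The analysis of StKC uses finitely many monomial trees. The likelihood involves trees of all sizes and arbitrary functions of $u$. To match the two, a fixed finite family must dominate all trees. The domination has to hold in every direction and uniformly in $S$, and its cost may grow only exponentially with the size of the tree. We prove this by polynomial division.

**Lemma 4.1 (Finiteness).** *There are monomial trees $T_1,\ldots,T_p$ and a constant $C$, depending only on $(F,r)$, with the following property. Let $H(S)=\sum_jb_{T_j}(S)b_{T_j}(S)'$. For every decorated tree $T$, every symmetric $S$ with $\|S\|\le1$, and every $w\in\mathbb R^q$,*
$$|w'b_T(S)|\le C^{e(T)+1}\,\|T\|\,\sqrt{w'H(S)w}.$$

**Lemma 4.2.** *There are $\epsilon_0\in(0,1]$ and $C$, depending only on $(F,r)$, such that for $\|S\|\le\epsilon_0$ the iteration defining $Q$ converges, and*
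$$C^{-1}H(S)\preceq Q\preceq CH(S),\qquad SMS\preceq M,\qquad \mathrm{SNR}^*\le\lambda_{\min}(M).$$

We also use the following monotonicity:
$$H_1\succeq H_2\succeq0\quad\Longrightarrow\quad\sigma_{\min}(H_1^{1/2}SH_1^{1/2})\ge\sigma_{\min}(H_2^{1/2}SH_2^{1/2}).\tag{4.3}$$
It holds because $H_2^{1/2}=H_1^{1/2}R$ for a matrix $R$ with $\|R\|\le1$.

## 5 Discussions

In the settings we study, the threshold for certifying $K$ depends on the joint law of the eigenvector entries as well as on the eigenvalues. It ranges from $\mathrm{SNR}\asymp1$ down to $\mathrm{SNR}\asymp n^{-1/2}$. The results have three limitations.

First, the lower bounds concern the rank. For $K\le3$, the competing network is itself a DCMM with fewer communities [12, Theorem 1.1]. For larger $K$ it need not be. If only DCMMs with pure nodes are admitted as competitors, the number of vertices of the latent polytope [6] may carry extra information.

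Second, the power analysis assumes fixed $K$ and bounded latent positions, so it does not cover hubs. It also does not give the exact boundary when the eigenspaces move with $n$ towards a limit that violates (3.4).

Third, the constants are not optimized, and those in Lemma 4.1 are not explicit. We report no numerical results. Theorem 3.1 holds for any features computed without $A_{J,J+1}$, so a practical version may use fewer blocks and other features.

# Supplement

## A Proofs of the properties of StKC

### A.1 Proof of Theorem 3.1

By a union bound over $J$, it suffices to treat $\widehat K(J,\alpha)$. Condition on everything except $A_{J,J+1}$, which fixes $U_1$ and $U_2$. Write $Y=U_1'\Omega_{J,J+1}U_2+W$ and $V=\sum\Omega_{ij}h_ih_j$. Since $h_ih_j\le1/N$,
$$\mathbb E\|W\|_F^2\le V,\qquad \mathbb E\widehat V=V,\qquad\mathrm{Var}(\widehat V)\le V/N.$$
Markov's inequality gives $\|W\|_F^2\le2V/\alpha$ with probability at least $1-\alpha/2$. If $V>8/(N\alpha)$, Chebyshev's inequality gives $V\le2\widehat V$ with probability at least $1-\alpha/2$. In either case, $\|W\|_F\le\hat\tau$ with probability at least $1-\alpha$. Weyl's inequality then gives $\sigma_{\mathrm{rank}(\Omega)+1}(Y)\le\hat\tau$. ∎

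### A.2 Three useful lemmas

Assume (3.1), and put $\Sigma=\sqrt d\Lambda$. In this subsection $\mathcal U$ is an invariant subspace of $\Sigma$ of constant positive dimension, and both $\mathcal U$ and $F$ may depend on $n$. We assume that the restrictions $\Sigma_1$ and $\Sigma_2$ of $\Sigma$ to $\mathcal U$ and $\mathcal U^\perp$ satisfy
$$\|\Sigma_1^{-1}\|\to0,\qquad\|\Sigma_2\|\,\|\Sigma_1^{-1}\|\to0.\tag{A.1}$$
Write $b=b_{\mathcal U}+b_\perp$ for the corresponding decomposition of a vector.

The depth $J$ is fixed as $n\to\infty$. Let $\mathcal G_t$ be the $\sigma$-field generated by the latent positions and edges within $\mathcal B_{-1}\cup\cdots\cup\mathcal B_t$. For $\psi\in\mathbb R^{\mathcal B_t}$, put
$$\langle\psi\rangle=\frac1N\sum_i\psi_ix_i,\qquad\|\psi\|_N^2=\frac1N\sum_i\psi_i^2.$$
Let $X_t$ be the matrix with rows $x_i'/\sqrt N$, $i\in\mathcal B_t$. Then $X_t'X_t=I+o_P(1)$, and
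$$\Omega_{ts}=(N/n)\sqrt d\,X_t\Sigma X_s'.\tag{A.2}$$

A bounded deterministic sequence $b\in\mathbb R^K$ is *reachable* if there is a $t_0$ with the following property. For all sufficiently large $J$ and all $t_0\le t\le J+1$, some $\mathcal G_t$-measurable $\psi\in\mathcal F_t$ satisfies
$$\|\psi\|_N=O_P(1),\qquad\langle\psi\rangle=b+O_P(n^{-1/2}).$$
The sequence is *observable* if the same holds with $\Sigma\langle\psi\rangle$ in place of $\langle\psi\rangle$. Both classes are closed under linear combinations with bounded coefficients. Some constructions below are defined only on $\mathcal G_t$-events of probability tending to one, and we set them to zero elsewhere.

**Lemma A.1.** *Let $k\ge0$, $t\ge1$ and $0\le s_1<\cdots<s_k<\min(t,J)$. Let $\psi^l\in\mathcal F_{s_l}$ be $\mathcal G_{s_l}$-measurable, with $\|\psi^l\|_N=O_P(1)$ and $a_l:=\Sigma\langle\psi^l\rangle=O_P(1)$. Then some $\mathcal G_t$-measurable $\psi\in\mathcal F_t$ satisfies*
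$$\|\psi\|_N=O_P(1),\qquad\langle\psi\rangle=\int x\prod_l(a_l'x)\,dF(x)+O_P(n^{-1/2}).$$

*Proof.* Let $\phi^l=\sqrt d\,(N\rho)^{-1}A_{ts_l}\psi^l$ and $\psi=\phi^1\circ\cdots\circ\phi^k$. Given $\mathcal G_{t-1}$ and $x_i$, the variables $\phi_i^1,\ldots,\phi_i^k$ use disjoint edges and are independent. They have means $a_l'x_i$ and variances at most $C(n/N)\|\psi^l\|_N^2$.

Given $\mathcal G_{t-1}$, the pairs $(x_i,\psi_i)$, $i\in\mathcal B_t$, are iid. The second moment of $\psi_i$ is $O_P(1)$, and the mean of $\psi_ix_i$ is the displayed integral. The conditional Markov and Chebyshev inequalities finish the proof. ∎

**Lemma A.2.** *Under (A.1), the following hold.*

*(i) Every bounded sequence in $\mathcal U$ is reachable and observable.*

*(ii) If $a_1,\ldots,a_k$ are observable, then $\mathbb E[x\prod_la_l'x]$ is reachable.*

*(iii) If $\|\Sigma_2\|=O(1)$ and $b$ is reachable, then $\Sigma b_\perp$ is observable.*

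*Proof.* Claim (ii) follows from Lemma A.1, using $k$ distinct blocks.

For the other claims, let $R:\mathcal U\to\mathcal U^\perp$ be a random linear map. Call $R$ *available at $t$* if there is a $\mathcal G_t$-measurable linear map $\Psi:\mathcal U\to(\mathcal F_t,\|\cdot\|_N)$, of norm $O_P(1)$, such that for all $a\in\mathcal U$,
$$\langle\Psi a\rangle_{\mathcal U}=a,\qquad\langle\Psi a\rangle_\perp=Ra+O_P(n^{-1/2})|a|.$$
We show that $R=0$ is available after a bounded number of steps.

*Step 1: the spectral start.* We use [15, Theorem 2.1], which states the following. Consider a graph on $n'$ vertices with independent edges of probabilities $p_{ij}$, and let $d_*=n'\max p_{ij}$. With probability at least $1-1/n'$, deleting the edges at any set of at most $10n'/d_*$ vertices leaves an adjacency matrix within $C(\sqrt{d_*}+\sqrt{d'})$ of the original mean in spectral norm. Here $d'$ is the largest remaining degree.

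Apply this, given the latent positions, to the bipartite graph between $\mathcal B_0$ and $\mathcal B_{-1}$. By (3.1), with probability tending to one, both $\hat d$ and $d_*$ are of order $N\rho$, with constants free of $J$. Hence $J\hat d\ge2d_*$ for large $J$. By Chernoff's bound, the expected number of degrees above $2d_*$ is $o(N/d_*)$. So the trimmed matrix is within $O_P(\sqrt d)$ of $\Omega_{0,-1}$.

Let $\widehat\Pi$ be the projector onto $\mathcal F_0$. For $J\ge K$, the $(J+1)$th singular value of the trimmed matrix is $O_P(\sqrt d)$, so $\|(I-\widehat\Pi)\Omega_{0,-1}\|=O_P(\sqrt d)$. By (A.2), $\|(I-\widehat\Pi)X_0\Sigma\|=O_P(1)$. Hence for $a\in\mathcal U$,
$$\langle\sqrt N\,\widehat\Pi X_0a\rangle=X_0'\widehat\Pi X_0a=a+o_P(1)|a|.$$
Composing with the inverse of the $\mathcal U$-component of this map shows that some $R_0=O_P(1)$ is available at $0$.

*Step 2: removing $R_0$.* Define $\mathcal L(R)=\Sigma_2R\Sigma_1^{-1}$, so that $\|\mathcal L\|\to0$. If $R=O_P(1)$ is available at $s<J$ through $\Psi$, then
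$$\Sigma\langle\Psi\Sigma_1^{-1}a\rangle=a+\mathcal L(R)a+O_P(n^{-1/2})|a|.\tag{A.3}$$
Apply Lemma A.1 with $k=1$ for each $a$ in an orthonormal basis of $\mathcal U$, and recall that $\mathbb E[xx']=I$. Then correct the $\mathcal U$-component by a factor $I+O_P(n^{-1/2})$. This shows that $\mathcal L(R)$ is available at every $t>s$. Consequently $\mathcal L^j(R_0)$ is available at $t$ whenever $1\le j\le\min(t,J)$.

Availability at $t$ is preserved by affine combinations with bounded coefficients. Let $\chi$ be the characteristic polynomial of $\mathcal L$. Its degree is less than $K^2$, its coefficients are bounded, and $\chi(1)\to1$. By the Cayley–Hamilton theorem,
$$0=\chi(1)^{-1}\mathcal L\,\chi(\mathcal L)(R_0)$$
is such an affine combination. So for large $J$, the zero map is available at every $t\ge K^2$, through some $\Psi_t$.

*Step 3: conclusion.* The vector $\Psi_ta$ shows that $a\in\mathcal U$ is reachable, and (A.3) with $R=0$ shows that it is observable. This is (i).

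If $\psi\in\mathcal F_t$ reaches $b$, put $\tilde\psi=\psi-\Psi_t\langle\psi\rangle_{\mathcal U}$. Then $\langle\tilde\psi\rangle$ lies exactly in $\mathcal U^\perp$ and equals $b_\perp+O_P(n^{-1/2})$. Multiplying by the bounded map $\Sigma_2$ gives (iii). ∎

**Lemma A.3.** *Let $b_1,\ldots,b_p$ be reachable, and let $\bar H=\sum_jb_jb_j'$. Suppose*
$$\sqrt n\,\lambda_{\min}(\bar H)\to\infty,\qquad\sqrt n\,\sigma_{\min}(\bar H^{1/2}\Sigma\bar H^{1/2})\to\infty.$$
*Then $\mathbb P(\widehat K_\alpha\ge K)\to1$.*

*Proof.* Fix $J$ so large that every $b_j$ is reached at $t=J$ and at $t=J+1$. These two spaces have bounded dimension, so step (c) removes $O(\sqrt N)$ rows. By Cauchy–Schwarz, removing these coordinates from $\psi$ changes $\langle\psi\rangle$ by $O(n^{-1/4})\|\psi\|_N$.

Let $B=[b_1,\ldots,b_p]$, $Z_1=X_J'U_1$ and $Z_2=X_{J+1}'U_2$. For $i=1,2$, there is then a matrix $E_i=O_P(1)$ with $Z_iE_i=B+O_P(n^{-1/4})$. Since $\|B'\bar H^{-1/2}\|=1$ and $\|\bar H^{-1/2}\|=o(n^{1/4})$,
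$$Z_iE_iB'\bar H^{-1/2}=\bar H^{1/2}(I+o_P(1)).$$
Thus $\bar H^{1/2}=Z_iR_i$ with $R_i=O_P(1)$. By (A.2),
$$\frac{\sigma_K(U_1'\Omega_{J,J+1}U_2)}{\sqrt\rho}\ge\frac Nn\cdot\frac{\sqrt n\,\sigma_{\min}(\bar H^{1/2}\Sigma\bar H^{1/2})}{\|R_1\|\|R_2\|}\to\infty$$
in probability. In the notation of Section A.1, $V=O(\rho)$ and $1/N=o(\rho)$. So $\|W\|$ and $\hat\tau$ are $O_P(\sqrt\rho)$, and $\widehat K(J,2^{-J}\alpha)\ge K$ with probability tending to one. ∎

### A.3 Proof of Theorem 3.2

*Case (c).* Take $\mathcal U=\mathbb R^K$. By Lemma A.2(i), Lemma A.3 applies with $\bar H=I$.

*Case (b).* Let $\mathcal U$ be spanned by the eigenvectors of the $\mathrm{rank}(\Lambda_\infty)$ largest eigenvalues of $\Lambda$ in magnitude. Then (A.1) holds, and $\mathcal U$ converges to the range of $\Lambda_\infty$. For fixed $a_1,\ldots,a_k$ in this range, Lemma A.2 shows that $\mathbb E[x\prod_lx'(a_l)_{\mathcal U}]$ is reachable. This vector converges to $\int x\prod_l(a_l'x)\,dF_\infty$.

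By (3.4) and the density of polynomials, these limits span $\mathbb R^K$. So Lemma A.3 applies with $\bar H\succeq cI$, by (4.3).

*Case (a).* We prove a more general claim, which is also needed for Corollary 3.3.

**Claim.** *Let $F$ be fixed, let $\Lambda=\mathrm{diag}(\Lambda_1,\Lambda_2)$, and assume (3.1) and (3.3). For a sequence $\nu\le n$, put $S=\sqrt{\nu\rho}\,\Lambda_2$, and suppose $\|S\|\le\epsilon_0$. Let $M=I+\sqrt\nu\,Q$ and $\gamma=\sigma_{\min}(M^{1/2}SM^{1/2})$. If $\gamma\ge2$ and $\gamma n/\nu\to\infty$, then $\mathbb P(\widehat K_\alpha\ge K)\to1$.*

Case (a) is the choice $\nu=n$. To prove the claim, we may pass to a subsequence along which each ordered singular value of $\Sigma$ either diverges or stays bounded. Let $\mathcal U$ correspond to the divergent ones. Then (A.1) holds, $\|\Sigma_2\|=O(1)$, and $\mathcal U$ contains the first $r$ basis vectors.

Suppose $(0,b)$ is reachable. The bounded vector $(0,Sb)$ equals $\sqrt{\nu/n}\,\Sigma(0,b)$. Its $\mathcal U$-component is observable by Lemma A.2(i), and its other component is observable by Lemma A.2(iii). So $(0,Sb)$ is observable.

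We now show by induction that $(0,b_T(S))$ is reachable for every monomial tree $T$. The function $f(u)\prod_lv'Sb_{T_l}(S)$ in (4.2) is a product of linear forms in $x$ with observable coefficient vectors. By Lemma A.2(ii), some reachable vector has $v$-part $b_T(S)$. By Lemma A.2(i), we may subtract its $u$-part.

We may therefore take $\bar H=\mathrm{diag}(I_r,H)$, where $H=H(S)$. By Lemma 4.2, $\lambda_{\min}(M)\ge\gamma\ge2$. Hence $\sqrt\nu\,Q\succeq M/2$, and so $H\succeq cM/\sqrt\nu$. By (4.3),
$$\sqrt n\,\lambda_{\min}(H)\ge c\gamma\sqrt{n/\nu},\qquad\sqrt n\,\sigma_{\min}\big(H^{1/2}\sqrt d\Lambda_2H^{1/2}\big)\ge c\gamma n/\nu.$$
Both bounds diverge. The corresponding quantities for the first block diverge by (3.3). Lemma A.3 completes the proof. ∎

## B Proof of the finiteness property

### B.1 Proof of Lemma 4.1

Regard $w'b_T(S)$ as a polynomial in the vector $y$ that lists the entries of $w$ and the upper triangle of $S$. It is homogeneous of degree $e(T)+1$, and the sum of its absolute coefficients is at most $\|T\|$.

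Let $\mathcal I$ be the ideal generated by these polynomials as $T$ ranges over monomial trees. By multilinearity in the tensors, $\mathcal I$ contains $w'b_T(S)$ for every decorated tree. If $\mathcal I=0$, there is nothing to prove.

Otherwise, take a finite monic Gröbner basis $g_1,\ldots,g_k$ of $\mathcal I$ for the lexicographic order, with leading monomials $y^{\beta_1},\ldots,y^{\beta_k}$. This means that the leading monomial of each nonzero element of $\mathcal I$ is divisible by some $y^{\beta_j}$ [7, Chapter 2].

We control division by a weighted norm, as in the classical proofs of analytic division theorems. Let $\|\sum c_\beta y^\beta\|_R=\sum|c_\beta|R^\beta$. Choose fixed weights $R_1\gg R_2\gg\cdots\gg1$ so that
$$\|g_j-y^{\beta_j}\|_R\le R^{\beta_j}/2\quad\text{for all }j.$$
This is possible because only finitely many lexicographic comparisons are involved.

Let $f\in\mathcal I$ have leading term $cy^\beta$, divisible by $y^{\beta_j}$. Replace $f$ by $f-cy^{\beta-\beta_j}g_j$. This keeps $f$ in $\mathcal I$ and lowers its leading monomial. It also lowers $\|f\|_R$ by at least $|c|R^\beta/2\ge|c|/2$. The process ends at zero, and the values $|c|$ used sum to at most $2\|f\|_R$. Hence, when all coordinates of $y$ lie in $[-1,1]$,
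$$|f(y)|\le2\|f\|_R\max_j|g_j(y)|.$$

The $g_j$ are fixed polynomial combinations of finitely many generators $w'b_{T_1}(S),\ldots,w'b_{T_p}(S)$. So $\max_j|g_j(y)|\le C\sqrt{w'H(S)w}$ on the same cube. For $f=w'b_T(S)$ we have $\|f\|_R\le R_1^{e(T)+1}\|T\|$. This proves the lemma for $|w|=1$, and the general case follows by scaling. ∎

With $e_0=\max_je(T_j)$, homogeneity also gives
$$H(\kappa S)\preceq\kappa^{2e_0}H(S)\qquad\text{for }\kappa\ge1.\tag{B.1}$$

### B.2 Proof of Lemma 4.2

For a rooted plane tree $T$, give each vertex $i$ an independent copy $u_i$ of $u$. If $i$ has $k_i$ children, decorate it by $\mathbb E[v^{\otimes(k_i+1)}\mid u=u_i]$. By (4.1) this is a decorated tree, and $\|T\|\le C^{e(T)+1}$. Call its random tree vector $\mathbf b_T$.

Expand the exponential in (1.3), and use the conditional independence of $v$ and $\tilde v$. By induction, the $t$th iterate is the part of the series
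$$\sum_T\frac{1}{\prod_ik_i!}\,\mathbb E[\mathbf b_T\mathbf b_T']\tag{B.2}$$
that comes from trees of height less than $t$. There are at most $4^e$ plane trees with $e$ edges, and $|\mathbf b_T|\le C^{e+1}\|S\|^e$. So the series converges absolutely for small $\|S\|$. Its sum is $Q$, which solves (1.3) by continuity.

*Upper bound on $Q$.* For $\|S\|\le1/\kappa$, apply Lemma 4.1 at $\kappa S$. Homogeneity and (B.1) give
$$|w'\mathbf b_T|\le C^{e(T)+1}\kappa^{e_0-e(T)}\sqrt{w'H(S)w}.$$
Choose $\kappa$ to be a large constant and $\epsilon_0\le1/\kappa$. Summing over trees gives $Q\preceq CH(S)$.

*Lower bound on $Q$.* If the monomial tree $T_j$ has shape $T$ and monomials $f_i$, then $b_{T_j}(S)=\mathbb E[\mathbf b_T\prod_if_i(u_i)]$. By Cauchy–Schwarz, $b_{T_j}b_{T_j}'\preceq C\,\mathbb E[\mathbf b_T\mathbf b_T']\preceq C'Q$. Summing over $j$ gives $H(S)\preceq CQ$.

*The claims on $M$.* Each term in the expansion of the exponential in (1.3) is positive semidefinite. The linear term is $\mathbb E[\Gamma SQS\Gamma]$, where $\Gamma=\mathbb E[vv'\mid u]$. Since $\mathbb E\Gamma=I$, Jensen's inequality gives $Q\succeq SQS$. As $S^2\preceq I$, we obtain $SMS\preceq M$, that is, $\|M^{1/2}SM^{-1/2}\|\le1$. Finally, $M^{1/2}SM^{1/2}=(M^{1/2}SM^{-1/2})M$, so $\mathrm{SNR}^*\le\lambda_{\min}(M)$. ∎

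## C Proof of the lower bounds

### C.1 Proof of Theorem 3.3(a)

Let $\eta\in(0,1)$ be a constant to be chosen in Step 4, and put
$$\kappa=\sqrt{16C_0/\eta},\qquad\epsilon=\min\{\epsilon_0,\ (16C_0^2\kappa)^{-1}\}.$$
We use the same $\epsilon_0$ and $\eta$ for all $r<K$. Below, $C$ does not depend on $\eta$, while $C_\eta$ may.

**Step 1: a competitor of lower rank.** Let $\gamma=\mathrm{SNR}^*$. We construct a symmetric matrix $D$ such that
$$S-D\text{ is singular},\qquad\|D\|\le3\epsilon,\qquad\delta:=\|M^{1/2}DM^{1/2}\|\le3\gamma/\epsilon.\tag{C.1}$$

If $\lambda_{\min}(M)\ge\gamma/\epsilon$, let $w$ be a unit eigenvector of $M^{1/2}SM^{1/2}$ with eigenvalue $\pm\gamma$. Then $D=\pm\gamma M^{-1/2}ww'M^{-1/2}$ satisfies (C.1).

Otherwise, take a unit vector $w$ with $w'Mw<\gamma/\epsilon$, and let
$$D=Sww'+ww'S-(w'Sw)ww'.$$
Then $(S-D)w=0$ and $\|D\|\le3\epsilon$. Lemma 4.2 gives $|M^{1/2}Sw|\le|M^{1/2}w|$, so $\delta\le3w'Mw$.

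Set $\Lambda^0=\mathrm{diag}(\Lambda_1,(S-D)/\sqrt d)$. It remains to show that $\mathrm{KL}(\mathbb P_{\Lambda^0}\|\mathbb P_\Lambda)\le C_\eta(\delta^2+\delta^4)$.

**Step 2: comparison with a sparse experiment.** Reveal $u_1,\ldots,u_n$, which have the same law in both models. This can only increase the divergence.

For large $n$, (3.1) and $\|\Lambda_2\|\to0$ give $C_0|u|^2\ge u'\Lambda_1u\ge|x|^2/(2C_0)$. So $z=v/\sqrt{|u|}$ satisfies $|z|^2\le2C_0^2$. Let $S^\circ$ denote $S$ or $S-D$, according to the model. The edge probability is
$$p_{ij}(y_{ij})=\rho\,u_i'\Lambda_1u_j+\rho\sqrt{|u_i||u_j|/d}\;y_{ij},\qquad y_{ij}=z_i'S^\circ z_j.$$
For large $n$, in both models, $y_{ij}$ lies in the interval
$$I_{ij}=\Big\{y:\ |\kappa y|\le\tfrac12,\quad \frac{\rho|u_i||u_j|}{2C_0}\le p_{ij}(y)\le\tfrac34\Big\}.$$

Consider two channels with input $y\in I_{ij}$. The first outputs a $\mathrm{Bernoulli}(p_{ij}(y))$ variable. The second outputs an erasure with probability $1-\eta/n$, and otherwise outputs a random sign with mean $\kappa y$.

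Take any two input laws on $I_{ij}$, and let $\Delta$ be the difference of their means. The $\chi^2$ bound shows that the output divergence of the first channel is at most $8C_0\Delta^2/n$. By Pinsker's inequality, that of the second is at least $\eta\kappa^2\Delta^2/(2n)=8C_0\Delta^2/n$.

Following [18], replace the first channel by the second, one pair at a time. Given all other outputs, the output at a pair is obtained by applying its channel to the conditional law of $y_{ij}$. By the chain rule, no replacement decreases the divergence.

In the final experiment, the unerased pairs form an Erdős–Rényi graph with edge probability $\eta/n$, independent of the latent positions. Given this graph and the $u_i$, the signs on different components are independent. The divergence is therefore the expected sum of the divergences of the components.

**Step 3: one component.** Consider a component with $e\ge1$ edges. For a subset $E$ of its edges, let
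$$m_E(S^\circ)=\mathbb E\Big[\prod_{ij\in E}\kappa\,z_i'S^\circ z_j\ \Big|\ u_1,\ldots,u_n\Big].$$
These are the Fourier coefficients of the law of the signs. Each sign pattern has probability at least $4^{-e}$. By the $\chi^2$ bound and Parseval's identity, the divergence of the component is at most
$$4^e\max_E|m_E(S-D)-m_E(S)|^2.\tag{C.2}$$

Expand the difference into fewer than $2^e$ terms. In each term, a nonempty set of *marked* edges carries $-\kappa D$, and the other edges carry $\kappa S$. Both matrices have norm at most one, and $\|D\|\le\delta$. So each term is at most $C_\eta C^e\delta$ in absolute value.

If the component is a tree, we need a better bound. Take a connected component of $E$ that contains a marked edge, and cut its marked edges. The resulting pieces are arranged in a tree. So two of them, $T$ and $\tilde T$, each touch exactly one marked edge. Root each of these at its endpoint of that edge.

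Integrating out the $z_i$ in these two pieces produces the vectors $b=b_T(\kappa S)$ and $\tilde b=b_{\tilde T}(\kappa S)$. Here a vertex $i$ with $k$ children carries $\mathbb E[z_i^{\otimes(k+1)}\mid u_i]$. This tensor lies in $\mathcal T_{k+1}$ by (4.1), and its norm is at most $C^{k+1}$.

By (B.1) and Lemma 4.2, $H(\kappa S)\preceq C_\eta n^{-1/2}M$. Lemma 4.1 then gives
$$b=M^{1/2}g,\qquad\tilde b=M^{1/2}\tilde g,\qquad|g|,|\tilde g|\le C_\eta C^en^{-1/4}.$$
There are two cases.

- If $T$ and $\tilde T$ touch the same marked edge, they contribute $\kappa|b'D\tilde b|\le\kappa\delta|g||\tilde g|$.
- Otherwise, they contribute at most $C\kappa^2|Db||D\tilde b|\le C\kappa^2\delta^2|g||\tilde g|$, because $\|DM^{1/2}\|\le\delta$.

The product of all remaining factors is at most $C^e$. By (C.2), the divergence of a component is therefore at most
$$C_\eta C^e\,\frac{\delta^2+\delta^4}{n}\quad\text{if it is a tree},\qquad C_\eta C^e\delta^2\quad\text{otherwise}.\tag{C.3}$$

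**Step 4: summing over components.** Let $\beta=C\eta$, with $C$ as in (C.3), and choose $\eta$ so that $\beta\le1/10$. We use Cayley's formula and the bound $\binom nkk^k\le(3n)^k$. The expected sum of $C^e$ over tree components is at most
$$\sum_k\binom nkk^{k-2}(\beta/n)^{k-1}\le3n\sum_k(3\beta)^{k-1}\le5n.$$
Any other component contains a spanning tree and at least one more edge. The expected sum of $C^e$ over these components is at most
$$\sum_{k\le n}\binom nkk^{k-2}(\beta/n)^{k-1}\big[(1+\beta/n)^{k^2}-1\big]\le\sum_k\big(3\beta\exp(\beta)\big)^k\le1.$$
With (C.3), the total divergence is at most $C_\eta(\delta^2+\delta^4)$. The claim follows from (C.1). ∎

### C.2 Proof of Theorem 3.3(b)

Let $\mu$ be an eigenvalue of $\Lambda$ of smallest magnitude, and obtain $\Lambda^0$ by replacing it with zero. Since $\mu\to0$, the new edge probabilities are valid for large $n$. Reveal all the $x_i$. By (3.1), each pair contributes at most
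$$\frac{\rho^2\mu^2|x_i|^2|x_j|^2}{\Omega_{ij}(1-\Omega_{ij})}\le C\rho\mu^2.$$
The total is at most $Cn^2\rho\mu^2=Cn\cdot\mathrm{SNR}^2$. ∎

### C.3 Proof of Theorem 3.4

Possibility follows from Theorems 3.1 and 3.2, letting $\alpha\to0$ slowly.

If $\gamma_n\not\to\infty$, then the divergence in Theorem 3.3 is bounded along a subsequence. An honest estimator has $\mathbb P_{\Lambda^0}(\widehat K<K)\ge1-\alpha$. By data processing,
$$\mathrm{KL}(\mathbb P_{\Lambda^0}\|\mathbb P_\Lambda)\ge(1-\alpha)\log\frac1{\mathbb P_\Lambda(\widehat K<K)}-\log2.$$
So $\mathbb P_\Lambda(\widehat K<K)$ does not tend to zero. If $\gamma_n\to0$, the divergence tends to zero, and the last claim follows from Pinsker's inequality. ∎

## D Proofs of the corollaries and of Example 3

### D.1 Proof of Corollary 3.1

It suffices to verify (3.4). Suppose $\mathbb E[\theta\,w'\pi\mid\theta P_\infty\pi]=0$. We show that $w=0$.

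(i) Since the rows of $P_\infty$ are distinct, some vector $y$ in its range has distinct entries. Independence of $\theta$ and $\pi$ gives $\mathbb E[(w'\pi)(y'\pi)^k]=0$ for all $k\ge0$.

If $\pi$ is supported on the basis vectors, each has positive mass because $G$ is non-singular. The Vandermonde determinant then gives $w=0$.

If $\pi\sim\mathrm{Dirichlet}(\beta_1,\ldots,\beta_K)$, write $\pi=Z/\mathbf 1'Z$, where the $Z_k\sim\mathrm{Gamma}(\beta_k)$ are independent. Since $\pi$ is independent of $\mathbf 1'Z$, the same moments vanish for $Z$. For small $t$,
$$0=\mathbb E[w'Z\exp(t\,y'Z)]=\prod_l(1-ty_l)^{-\beta_l}\sum_k\frac{w_k\beta_k}{1-ty_k}.$$
The functions $(1-ty_k)^{-1}$ are linearly independent, so $w=0$.

(ii) The continuous map $\pi\mapsto P_\infty\pi/\mathbf 1'P_\infty\pi$ sends only the $k$th basis vector to the $k$th vertex. Suppose $w_k\ne0$. By compactness, $w'\pi$ has the sign of $w_k$ whenever the image of $\pi$ is close enough to that vertex. This event has positive probability and is determined by $\theta P_\infty\pi$, which contradicts the assumption. ∎

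### D.2 Proof of Corollary 3.2

We always have $M\succeq\sqrt nQ$. By Lemma 4.2, $M\preceq2\sqrt nQ$ when $\mathrm{SNR}^*\ge2$. So by (4.3) and Lemma 4.2,
$$\mathrm{SNR}^*\to\infty\quad\Longleftrightarrow\quad\sqrt n\,\sigma_{\min}(H^{1/2}SH^{1/2})\to\infty.$$
Write $H(sS_0)=B(s)B(s)'$, where $B$ is a polynomial matrix. If $B$ has rank less than $q$ over $\mathbb R(s)$, the right side never holds.

Otherwise, the Smith normal form gives $B=[B_1,0]R$. Here $B_1$ is a square polynomial matrix whose determinant is not identically zero, and $R$ is unimodular. As $s\to0$, $H$ is comparable to $B_1B_1'$ in the semidefinite order. Hence
$$\sigma_{\min}(H^{1/2}SH^{1/2})\asymp\|(sB_1'S_0B_1)^{-1}\|^{-1}\asymp s^\ell,$$
where $\ell\ge1$ is the order of the pole of this rational matrix at zero. Since $\mathrm{SNR}\asymp s_n$, Theorem 3.4 gives the claim. ∎

### D.3 Proof of Corollary 3.3

Suppose $n<n^*$ along a subsequence. For large $n$ we have $r(n)\ge1$, so $\mathrm{SNR}^*(n)<2$ and $r(n)<K$. Pass to a further subsequence on which $r(n)$ is constant. Theorem 3.3(a) does not need (3.3), so the argument of Section C.3 shows that $K$ is not certifiable.

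Now suppose $n/n^*\to\infty$. It suffices to consider subsequences on which $r=r(n^*)$ is constant. For $k\le r$, we have $\sqrt d\,|\mu_k|>\epsilon\sqrt{n/n^*}\to\infty$. If $r=K$, apply Theorem 3.2(c). Otherwise, apply the claim in Section A.3 with $\nu=n^*$. ∎

### D.4 Proof of (1.5)

The three coordinates in Example 3 are orthogonal, and $\mathbb E[v_2v_1^k\mid u]=0$ for $k<j$. Induction in (4.2) shows that the second coordinate of every $b_T(S)$ is divisible by $s_1^j$. By Lemma 4.2, $Q\preceq C\,\mathrm{diag}(1,s_1^{2j})$.

Conversely, the constant term of the exponential in (1.3) gives $Q\succeq c\,\mathrm{diag}(1,0)$. The term of order $j$ then gives $Q\succeq cs_1^{2j}\,\mathbb E[yy']$, where $y=\mathbb E[v\,v_1^j\mid u]$. The second coordinate of $y$ is a nonzero multiple of $g(\theta)$, so $\mathrm{diag}(1,0)+\mathbb E[yy']$ is positive definite. Hence $Q\succeq c\,\mathrm{diag}(1,s_1^{2j})$, and (1.5) follows from (4.3). ∎
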